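# Current-Batch versus Predictable Geometry: The Forward-Pass Complexity of Activation-Informed Zeroth-Order Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent zeroth-order (ZO) fine-tuning methods choose their perturbations from forward-pass activations. We determine how many forward passes such methods need, and whether it matters that the activations come from the mini-batch being evaluated. Our bounds are minimax over wide multilayer networks with a smooth nonconvex objective. Let layer $l$ have $m_l$ outputs and activation second moment bounded by $\Sigma_l$, with eigenvalues below order $\delta^2$ discarded. Finding a $\delta$-stationary point takes $\Theta(\delta^{-4}\sum_l m_l\operatorname{tr}\Sigma_l)$ forward passes. The lower bound covers all randomized algorithms, even those that see every activation and reuse batches. The upper bound uses two passes per batch. If both passes must be chosen before the batch is seen, the complexity rises to $\Theta(\delta^{-4}\sum_l m_l(\operatorname{tr}\Sigma_l^{1/2})^2)$. For the spectrum $\lambda_i=1/i$, the two rates are $\delta^{-4}\log(1/\delta)$ and $\delta^{-6}$. We also determine, up to a factor $\log(2q)$, the complexity when $q$ perturbations per batch are chosen in advance.

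**Index Terms.** Zeroth-Order Optimization, Activation Geometry, Oracle Complexity

## I. Introduction

ZO fine-tuning replaces backpropagation by loss evaluations [2]. With isotropic perturbations, the number of evaluations is proportional to the number $d$ of parameters [8], and this is unavoidable when only the loss is observed [9], [10]. A forward pass also reveals the input to every linear layer, so activation-informed methods may do better.

Ragu Chanthar, Srivastava and Lee [1] proposed PAMS, which builds a perturbation covariance from the activation spectrum. Their analysis leaves two issues open. First, its bound is the isotropic one multiplied by a power of the preconditioner's condition number, so it shows no gain from activations. Second, it requires a *predictable* covariance, fixed before the loss batch is drawn. Their algorithm instead uses the current batch, and its bound contains a residual $R_T$ that need not vanish. This raises the question: how much can activations save, and is the current batch needed to obtain the saving?

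We answer it with matching upper and lower bounds. Our contributions are the following.

1. **The complexity of forward-only training.** The optimal number of passes is governed by $\sum_l m_l\operatorname{tr}\Sigma_l$. This is the trace of the activation metric $\operatorname{blockdiag}(\Sigma_l\otimes I_{m_l})$ of [1].
2. **The price of predictability.** With at most $q$ perturbations per batch, all chosen in advance, the governing quantity gains the term $q^{-1}\sum_l m_l(\operatorname{tr}\Sigma_l^{1/2})^2$. For two-point methods, the loss can be a factor equal to the input dimension.
3. **Optimal estimators.** We attain these bounds with estimators that have no dependence residual.
4. **An obstruction to covariance shaping.** For full-rank sequences, every nonconstant covariance computed from the current batch alone biases the usual antithetic update on some quadratic problem.

## II. Related Work

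MeZO [2] uses isotropic perturbations. AGZO [3] restricts them to a leading subspace of the current activations and proves a gain in gradient alignment. ZO-Act [4] fixes the subspace from a calibration batch, while AIM-ZO [5] and PAMS [1] maintain it online. Node perturbation [6] is an older use of the same gradient factorization. Nayak et al. [7] discuss the bias caused by estimating a preconditioner and a gradient from one batch. We know of no earlier optimization lower bound in terms of the activation spectrum, and no earlier separation of current-batch from predictable methods.

For observations of the loss alone, Duchi et al. [9] found the optimal convex rate. Xia and Yuan [10] proved the nonconvex lower bound $\Omega(d\delta^{-4})$, and Zhang et al. [11] proved a related nonsmooth bound on balls. For one layer with one input, our lower bound has the form of [10]. We claim no novelty for that case, or for the plan of charging a dimension cost at each link of a chain. Hidden chains and soft projections come from Carmon et al. [12] and Arjevani et al. [13]. Our contribution is the dependence on the activation spectrum and on when activations are observed.

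Our estimators also use known tools. Square-root importance sampling, and the resulting squared sum of square roots, appear in attribute-efficient regression [14]. Ma and Huang [15] reduce two-point variance by choosing the perturbation law at fixed covariance. Our multi-probe estimator combines a sketched control variate, as in SEGA [16], with the randomized telescoping of Rhee and Glynn [17].

## III. Preliminaries

### A. Problem Setup and Notation

A network has weights $W_l\in\mathbb R^{m_l\times n_l}$ for $l=1,\dots,L$. On a mini-batch $\xi$ it computes
$$A_l=\psi_l(Z_1,\dots,Z_{l-1};\xi),\qquad Z_l=W_lA_l,\qquad \ell(W;\xi)=\phi(Z_1,\dots,Z_L;\xi).$$
The maps $\psi_l$ and $\phi$ are continuously differentiable, and $A_l$ may have any number of columns. Let $Y_l$ be the total derivative of the loss with respect to $Z_l$, so that
$$\nabla_{W_l}\ell=Y_lA_l^\top .$$
The objective is $\mathcal L(W)=\mathbb E\,\ell(W;\xi)$. Put $d=\sum_l m_ln_l$ and $m=\min_l m_l$.

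Norms are Euclidean or Frobenius unless marked otherwise. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants.

### B. Forward-Only Algorithms

A *forward pass* at $(W,\xi)$ returns $\ell(W;\xi)$ and all of $A_1,\dots,A_L$. The maps $\psi_l,\phi$ and the batch are otherwise hidden.

- An **unrestricted** algorithm chooses each pass adaptively, on a fresh independent batch or on any earlier batch.
- A **$q$-predictable** algorithm works in rounds. It chooses at most $q+1$ weight settings from the past and receives their forward passes on one fresh batch. It never evaluates that batch again.

Both kinds may use unlimited randomness, memory and computation. A predictable algorithm may use the current activations in its update. MeZO, and PAMS under the hypothesis of its convergence theorem, are predictable with $q\le2$.

### C. Spectral Quantities

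We are given matrices $\Sigma_l\succeq0$ with eigenvalues $\lambda_{l,i}$, the largest of which is $\lambda_{\max}$. For a threshold $\theta>0$, let $\Pi_l$ project onto the eigenvectors with $\lambda_{l,i}\ge\theta$. Write $\Pi G=(G_l\Pi_l)_l$ and define
$$a_l=\sum_{\lambda_{l,i}\ge\theta}\lambda_{l,i},\qquad s_l=\sum_{\lambda_{l,i}\ge\theta}\sqrt{\lambda_{l,i}},$$
$$D_\infty(\theta)=\sum_l m_la_l,\qquad D_q(\theta)=\sum_l m_l\Big(a_l+\frac{s_l^2}{q}\Big).$$

### D. Gaussian Facts

Besides standard tail bounds, we use three classical facts.

- **(G1)** If a scalar $X$ and a vector $Z$ are centered and jointly Gaussian, then $\mathbb E[X^2\|Z\|^2]\le3\,\mathbb EX^2\,\mathbb E\|Z\|^2$.
- **(G2)** A polynomial $X$ of degree at most two in independent Gaussians satisfies $\|X\|_{L^4}\le3\|X\|_{L^2}$.
- **(G3)** Let $S$ be a Wishart matrix with $b$ degrees of freedom whose mean $\bar S$ has rank $k\le b-2$. Then $S$ and $\bar S$ have the same range almost surely, and $\mathbb ES^+=\frac{b}{b-k-1}\bar S^+$.

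## IV. Activation-Informed Estimators

We describe two estimators of $\Pi\nabla\ell(W;\xi)$ in terms of directional derivatives. Each derivative is implemented by a forward difference, whose error is handled in Appendix B.

### A. Sampling from the Current Batch

The first estimator probes one eigenvector of the batch's own activations, drawn with probability proportional to its eigenvalue.

> **Algorithm 1: Current-batch estimator**
>
> 1. Run a forward pass at $(W,\xi)$.
> 2. Compute the nonzero eigenvalues $\mu_{l,j}$ and orthonormal eigenvectors $u_{l,j}$ of $\Pi_lA_lA_l^\top\Pi_l$.
> 3. Set $S=\sum_{l,j}m_l\mu_{l,j}$. If $S=0$, return $0$.
> 4. Draw a layer $l$, a row $r\le m_l$ and an index $j$ with probability $p=\mu_{l,j}/S$.
> 5. Let $E$ equal $e_ru_{l,j}^\top$ in layer $l$ and zero elsewhere. Measure $\langle\nabla\ell,E\rangle$ with a second pass.
> 6. Return $\widehat G=\langle\nabla\ell,E\rangle E/p$.

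### B. Sampling Before the Batch Is Seen

Draw a layer and a row $(l,r)$ with probability $p_l=(a_l+s_l^2/q)/D_q$. Write $A=\Pi_lA_l$ and $y=Y_l^\top e_r$. The row to be estimated is $g=Ay$.

On the range of $\Pi_l$, draw independent probes $z_t\sim\mathcal N(0,P)$, where
$$P=\frac{I}{a_l}+\frac{\Sigma_l^{-1/2}}{s_l}.$$
The derivative along $e_rz_t^\top$ is $\langle g,z_t\rangle$. The second term of $P$ corresponds to the PAMS exponent $\alpha=1/2$.

Once the passes have revealed $A$, set $\omega=\operatorname{tr}(A^\top PA)$. If $\omega=0$, return zero. Otherwise define
$$g_1=0,\qquad g_{t+1}=g_t+\frac{\langle g-g_t,z_t\rangle}{3\omega}AA^\top z_t .$$
Let $J$ be the largest integer with $2^{J+1}-1\le q$, and put
$$\bar g_j=2^{-j}\sum_{t=2^j}^{2^{j+1}-1}g_t\quad(0\le j\le J),$$
$$\bar g_{J+1}=2^{-J}\sum_{t=2^J}^{2^{J+1}-1}\big(g_t+\langle g-g_t,z_t\rangle P^{-1}z_t\big).$$

Only one difference of these averages is computed. Before seeing the batch, draw $j\in\{0,\dots,J\}$ with probability $\pi_j\propto2^{-j}$. The estimator $\widehat G$ has $(\bar g_{j+1}-\bar g_j)/(\pi_jp_l)$ in row $(l,r)$ and zero elsewhere.

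Level $j$ needs at most $\min\{q,2^{j+2}\}$ probes, and $2^{-j-1}\le\pi_j\le2^{-j}$. The estimator is therefore $q$-predictable and uses at most $4J+5$ passes on average.

**Lemma IV.1 (No dependence residual).** *Both estimators satisfy $\mathbb E[\widehat G\mid\xi]=\Pi\nabla\ell(W;\xi)$.*

*Proof.* The possible probes $E$ in Algorithm 1 are orthonormal. Their span lies in the range of $\Pi$ and contains $\Pi\nabla\ell$, which gives the first case.

For the second estimator, $\mathbb E[\langle v,z_t\rangle P^{-1}z_t]=v$ for every $v$ in the range of $\Pi_l$. Hence $\mathbb E[\bar g_{J+1}\mid\xi]=g$. The differences telescope, and $\bar g_0=0$. ∎

## V. Complexity Analysis

We consider all networks and data distributions that satisfy the following conditions at every $W$.

- **(A1) Smooth objective.** $\mathcal L$ is $M$-smooth, $\nabla\mathcal L=\mathbb E\nabla\ell$, and $\mathcal L(W_0)-\inf\mathcal L\le\Delta_0$ at the starting point $W_0$.
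- **(A2) Activation envelope.** $\|A_l^\top v\|_{L^4}^2\le v^\top\Sigma_lv$ for all $l$ and $v$.
- **(A3) Bounded backpropagated signal.** $\sum_l\|Y_l\|_{L^4}^2\le\sigma^2$.
- **(A4) Regular sample losses.** $\nabla\ell(\cdot;\xi)$ is $M_\xi$-Lipschitz, and the algorithm is told a finite bound $\bar M\ge\|M_\xi\|_{L^2}$.

For Gaussian activations, (A2) holds with $\Sigma_l=\sqrt3\,\mathbb E A_lA_l^\top$. The number $\bar M$ only sets the finite-difference radius, and no complexity bound depends on it.

Let $N^\star$ be the least budget of passes with which some unrestricted algorithm finds $\widehat W$ satisfying $\|\nabla\mathcal L(\widehat W)\|\le\delta$, with probability at least $1/2$ on every such instance. Define $N_q$ in the same way for $q$-predictable algorithms.

The upper bounds rest on a bias estimate and a second-moment estimate.

**Lemma V.1 (Truncation bias).** $\|\nabla\mathcal L-\Pi\nabla\mathcal L\|^2\le\theta\sigma^2$.

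*Proof.* Let $\|X\|=1$ and $X\Pi_l=0$. By (A2), $\mathbb E\|XA_l\|^2\le\operatorname{tr}(X\Sigma_lX^\top)\le\theta$. Therefore
$$\langle\nabla_{W_l}\mathcal L,X\rangle^2=(\mathbb E\langle Y_l,XA_l\rangle)^2\le\theta\,\mathbb E\|Y_l\|^2 .$$
Maximize over $X$ and sum over $l$. ∎

**Lemma V.2 (Second moments).** *Algorithm 1 satisfies $\mathbb E\|\widehat G\|^2\le\sigma^2D_\infty(\theta)$. The predictable estimator satisfies $\mathbb E\|\widehat G\|^2\le864\,\sigma^2D_q(\theta)$.*

*Proof.* Let $v_{l,j}$ be the right singular vectors of $\Pi_lA_l$. Then $\langle\nabla\ell,E\rangle^2=\mu_{l,j}(e_r^\top Y_lv_{l,j})^2$, so
$$\mathbb E[\|\widehat G\|^2\mid\xi]=S\sum_{l,r,j}(e_r^\top Y_lv_{l,j})^2\le S\sum_l\|Y_l\|^2 .$$
Minkowski's inequality and (A2) give $\|S\|_{L^2}\le D_\infty$. Cauchy–Schwarz and (A3) prove the first claim. The second is proved in Appendix A. ∎

**Theorem V.3 (Upper bounds).** *Let $\delta^2\le M\Delta_0$ and $\theta=\delta^2/(2\sigma^2)$. Stochastic gradient descent with the two estimators gives*
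$$N^\star\le C\,\frac{M\Delta_0\sigma^2}{\delta^4}D_\infty(\theta),\qquad N_q\le C\log(2q)\,\frac{M\Delta_0\sigma^2}{\delta^4}D_q(\theta).$$

The proof is in Appendix B. Our main result shows that no other use of the activations does better, apart from constants and the factor $\log(2q)$.

**Theorem V.4 (Matching lower bounds).** *There are absolute constants $c,C>0$ with the following property. Put $\kappa=\sigma^2\lambda_{\max}/\delta^2$ and suppose that*
$$C\delta^2\le M\Delta_0\le c\,\sigma^2\lambda_{\max},\qquad m\ge C\kappa\log(d\kappa).$$
*Then, for any number of layers, any spectra and any $q\ge1$,*
$$N^\star\ge c\,\frac{M\Delta_0\sigma^2}{\delta^4}D_\infty\Big(\frac{C\delta^2}{\sigma^2}\Big),\qquad N_q\ge c\,\frac{M\Delta_0\sigma^2}{\delta^4}D_q\Big(\frac{C\delta^2}{\sigma^2}\Big).$$

*Proof sketch.* We construct an objective whose stationary points can be reached only by learning $K\asymp M\Delta_0/\delta^2$ hidden vectors in order. Until the current vector is learned, each pass supplies one noisy linear measurement of it. Under noise with mean covariance $\bar\Gamma$, learning it takes order $(\operatorname{tr}\bar\Gamma^{1/2})^2$ passes.

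One choice of noise gives $D_\infty$. A second places the noise along a few random directions that appear in the batch's activations. An algorithm that sees the batch can avoid these directions, but probes chosen in advance cannot. This gives the extra term in $D_q$. Appendix C contains the complete proof. ∎

**Consequences.** Consider one sufficiently wide layer, with $M,\Delta_0,\sigma$ fixed as in Theorem V.4. The theorems give the following orders for small $\delta$. In the power-law rows, $n$ is large enough that the threshold cuts off the spectrum.

| Spectrum | Current batch, $N^\star/m$ | Predictable two-point, $N_1/m$ |
|---|---|---|
| $\Sigma=I_n$ | $n\,\delta^{-4}$ | $n^2\delta^{-4}$ |
| $\lambda_i=i^{-\beta}$, $0<\beta<1$ | $\delta^{-2-2/\beta}$ | $\delta^{-2-4/\beta}$ |
| $\lambda_i=1/i$ | $\delta^{-4}\log(1/\delta)$ | $\delta^{-6}$ |
| $\lambda_i=i^{-\beta}$, $1<\beta<2$ | $\delta^{-4}$ | $\delta^{-2-4/\beta}$ |
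| $\lambda_i=i^{-\beta}$, $\beta>2$ | $\delta^{-4}$ | $\delta^{-4}$ |

Both columns are attained with two passes per batch. They differ only in whether the second pass may depend on the first. A predictable method closes the gap, up to a logarithm, once $q$ reaches $s_l^2/a_l$.

For comparison, the worst-case gradient variance in this one-layer class is of order $\sigma^2\operatorname{tr}\Sigma$. The guarantees of [1] and [8] then scale at least as $mn\operatorname{tr}\Sigma$, and Algorithm 1 removes the factor $n$. With $\Pi_l=I$ it needs no stored subspace, and its analysis uses only a bound on $\|A_l\|_{L^4}$.

The separation persists if every sample loss must be $M$-smooth, as in [1]. Appendix D proves the same lower bounds for that class when $M\Delta_0\asymp\delta^2$.

**Covariance from the current mini-batch.** Algorithm 1 is the usual ZO update along the probe $E/\sqrt p$. For full-rank activations, this probe has conditional covariance $\Pi$ on every batch. The batch affects only its higher moments. The next result explains why this matters.

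**Proposition V.5 (Covariance shaping is biased).** *Consider one layer and batches of $b$ i.i.d. sequences, each with an activation matrix of full row rank. Let $P\succ0$ be a nonconstant function of these $b$ matrices that is invariant under reordering them. Run the antithetic ZO method with independent perturbation rows $\mathcal N(0,P)$.*

*There is a problem with $\mathcal L(W)=\frac12\|W\|^2$ and $1$-smooth sample losses on which $\mathbb E\nabla\mathcal L(W_t)$ tends to a nonzero limit. The limit is the same for every smoothing radius and every sufficiently small constant step size.*

*Proof.* Choose matrices with $P(X,X_2,\dots,X_b)\ne P(X',X_2,\dots,X_b)$. For a law $p$ on these finitely many matrices, let $P_p(X)$ be the mean of $P$ given that its first argument is $X$. The difference $P_p(X)-P_p(X')$ is a homogeneous polynomial in $p$. By invariance under reordering, it has a nonzero coefficient. It is therefore nonzero for some strictly positive law $p$.

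Choose $G_0$ with $R=G_0(P_p(X)-P_p(X'))\neq0$. Give a sequence the loss $\frac12\|W\|^2+\langle G,W\rangle$, where $G=G_0/p(X)$ on $X$, $G=-G_0/p(X')$ on $X'$, and $G=0$ otherwise. Full row rank makes this a function of the layer output, and $\mathbb EG=0$. The batch loss is the mean over its sequences.

Antithetic differences are exact for quadratics. With $\bar P=\mathbb EP$,
$$\mathbb EW_{t+1}=\mathbb EW_t-\eta\big((\mathbb EW_t)\bar P+R\big).$$
For $\eta<2/\|\bar P\|_{\rm op}$, this converges to $-R\bar P^{-1}\ne0$. ∎

The proposition concerns rules without memory. It does not analyze the online tracker of [1].

## VI. Conclusions

We determined the forward-pass complexity of activation-informed ZO optimization in terms of the activation spectrum. The current mini-batch can provide a polynomial saving that no predictable two-point method achieves. Importance sampling in the batch's own eigenbasis obtains this saving without a dependence residual.

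The results count forward passes and exclude the cost of eigendecompositions. The lower bounds are worst-case statements for wide layers, a scalar loss and black-box nonlinearities. We have not tested the estimators on language models, and we do not know whether the factor $\log(2q)$ is necessary.

## References

[1] P. K. Ragu Chanthar, S. S. Srivastava, and J. Lee, "PAMS: Preconditioned activation-metric subspace for zeroth-order LLM fine-tuning," arXiv preprint, Nov. 2026.

[2] S. Malladi et al., "Fine-tuning language models with just forward passes," *NeurIPS*, 2023.

[3] W. Lin, Y. Jiang, Q. Song, Q. Xiang, and H. Xu, "AGZO: Activation-guided zeroth-order optimization for LLM fine-tuning," arXiv:2601.17261.

[4] X. Dong et al., "ZO-Act: Efficient zeroth-order fine-tuning via one-shot activation-informed low-rank subspaces," arXiv:2607.01125.

[5] Y. Xie et al., "AIM-ZO: Activation-informed subspace maintenance for zeroth-order LLM fine-tuning," arXiv:2609.35257.

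[6] J. Werfel, X. Xie, and H. S. Seung, "Learning curves for stochastic gradient descent in linear feedforward networks," *Neural Computation*, 2005.

[7] N. Nayak et al., "Correcting stochastic update bias in preconditioned language model optimizers," arXiv:2605.20756.

[8] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[9] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[10] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

[11] H. Zhang et al., "Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls," arXiv:2610.00275.

[12] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

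[13] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] D. Kukliansky and O. Shamir, "Attribute efficient linear regression with distribution-dependent sampling," *ICML*, 2015.

[15] S. Ma and H. Huang, "Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations," arXiv:2510.19975.

[16] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," *NeurIPS*, 2018.

[17] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

## Appendix: Deferred Proofs

### A. Proof of Lemma V.2 for the Predictable Estimator

Condition on $\xi$ and $(l,r)$. Put $r_t=g-g_t$ and $x_t=A^\top z_t$. Then $r_t=Ay_t$, where
$$y_1=y,\qquad y_{t+1}=y_t-\frac{\langle y_t,x_t\rangle}{3\omega}x_t .$$
Given the earlier probes, $\mathbb E\langle y_t,x_t\rangle^2=r_t^\top Pr_t$ and $\mathbb E\|x_t\|^2=\omega$. By (G1),
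$$\mathbb E\|y_{t+1}\|^2\le\mathbb E\|y_t\|^2-\frac{\mathbb E\,r_t^\top Pr_t}{3\omega}.$$
Summing gives
$$\sum_t\mathbb E\,r_t^\top Pr_t\le3\omega\|y\|^2=:B. \tag{1}$$

Write $\epsilon_j=\mathbb E\|\bar g_j-g\|^2$. Since $P\succeq I/a_l$, Jensen's inequality and (1) give $\sum_{j\le J}2^j\epsilon_j\le a_lB$.

The error $\bar g_{J+1}-g$ is the average of $2^J$ martingale differences $\langle r_t,z_t\rangle P^{-1}z_t-r_t$. By (G1), each has second moment at most $3\operatorname{tr}(P^{-1})\,\mathbb E\,r_t^\top Pr_t$. Also $\operatorname{tr}P^{-1}\le s_l^2$ and $2^{-J}<4/q$. Hence $2^{J+1}\epsilon_{J+1}\le24s_l^2B/q$.

Using $\pi_j\ge2^{-j-1}$, we obtain
$$\sum_{j=0}^J\frac{\mathbb E\|\bar g_{j+1}-\bar g_j\|^2}{\pi_j}\le6\sum_{j=0}^{J+1}2^j\epsilon_j\le432\Big(a_l+\frac{s_l^2}{q}\Big)\omega\|y\|^2 .$$
Divide by $p_l$ and sum over rows and layers. Writing $\omega_l$ for the value of $\omega$ in layer $l$,
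$$\mathbb E[\|\widehat G\|^2\mid\xi]\le432\,D_q\sum_l\omega_l\|Y_l\|^2 .$$
Minkowski's inequality and (A2) give $\|\omega_l\|_{L^2}\le\operatorname{tr}(P\Sigma_l)=2$. Cauchy–Schwarz and (A3) finish the proof. ∎

### B. Proof of Theorem V.3

If no eigenvalue reaches $\theta$, Lemma V.1 shows that $W_0$ already suffices. Otherwise let $\mathcal V$ be the relevant bound in Lemma V.2. Then $\mathcal V\ge\sigma^2\theta=\delta^2/2$.

A forward difference of radius $\varepsilon$ along $E$ has error at most $\varepsilon M_\xi\|E\|^2/2$. In Algorithm 1, use radius $\varepsilon\sqrt p$. The mean squared change in the estimator is then at most $d\varepsilon^2\bar M^2/4$.

The predictable estimator is linear in the measured derivatives. Since $\|AA^\top\|_{\rm op}/\omega\le a_l$, its coefficients are bounded by a polynomial in the probe norms that does not depend on $W$ or $\xi$. The probes are independent of $\xi$. Its $L^2$ error is therefore at most $\varepsilon\bar M$ times a known finite number.

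In both cases, choose $\varepsilon$ so that the $L^2$ error is at most $\delta/8$. The implemented estimator lies in the range of $\Pi$, has bias at most $\delta/8$ for $\Pi\nabla\mathcal L$, and has second moment at most $3\mathcal V$. For $W_{t+1}=W_t-\eta\widehat G_t$, smoothness gives
$$\mathbb E\mathcal L(W_{t+1})\le\mathbb E\mathcal L(W_t)-\frac\eta2\mathbb E\|\Pi\nabla\mathcal L(W_t)\|^2+\frac{\eta\delta^2}{128}+\frac32M\eta^2\mathcal V .$$
Take $\eta=\delta^2/(64M\mathcal V)$ and $T=\lceil2048M\Delta_0\mathcal V/\delta^4\rceil$. Summing over $t<T$, a uniformly chosen iterate $\widehat W$ satisfies
$$\mathbb E\|\Pi\nabla\mathcal L(\widehat W)\|^2\le\frac{2\Delta_0}{\eta T}+\frac{\delta^2}{64}+3M\eta\mathcal V\le\frac{\delta^2}{8}.$$
By Markov's inequality and Lemma V.1, $\|\nabla\mathcal L(\widehat W)\|\le\delta$ with probability at least $3/4$.

Algorithm 1 uses at most $2T$ passes. Stop the predictable method if it would exceed $4(4J+5)T$ passes, which has probability at most $1/4$. ∎

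### C. Proof of Theorem V.4

#### 1) The objective

Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[3/4,\infty)$. Let $\Psi_1=\max\Psi'\ge4$. Let $\Phi$ be the standard normal distribution function, so that $\Phi'\ge1/5$ on $[-1,1]$. Set
$$\gamma_1=\frac1{400\Psi_1},\qquad\gamma_2=5(12\Psi_1+3),\qquad\tau=\frac{\gamma_1}{15}.$$

Fix a smooth $f_0:[0,\infty)\to[0,2]$ with $0\le f_0'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Define
$$\rho_R(w)=R\,f_0(\|w\|/R)\,w/\|w\| .$$
This map is $1$-Lipschitz, is the identity on the ball of radius $R$, and has norm at most $2R$. Its second derivative is $O(1/R)$ in every dimension. Let $Q_R\ge0$ be the Huber function with $Q_R(0)=0$ whose gradient is the projection onto that ball.

The objective has two blocks of variables. The *clock* $x$ records progress, and the *workspace* $z$ must point toward one hidden vector at a time. Let $V=[v_1,\dots,v_K]$ have orthonormal columns, and let $U=[u_1,\dots,u_K]$ satisfy
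$$\|U^\top U-I\|_{\rm op}\le0.01. \tag{2}$$
Write
$$t=V^\top\rho_R(x),\qquad\bar z=\rho_4(z),\qquad h=U^\top\bar z,$$
with the conventions $t_0=1$ and $t_{K+1}=0$. Define
$$\chi(t)=\rho_1\big((\Psi(t_{k-1})-\Psi(t_k))_{k=1}^K\big),$$
$$H(t,h)=\langle\chi(t),h\rangle+\gamma_1\sum_{k=1}^K\Psi(h_k)\Phi(t_k)+\gamma_2\sum_{k=1}^K\big[\Psi(t_k/\tau)+\Psi(t_{k+1}/\tau)\big]\Phi(t_k),$$
$$F(x,z)=Q_R(x)+Q_4(z)-H(t,h).$$

**Lemma C.1.** *For a suitable $R=O(\sqrt K)$ and an absolute constant $C_F\ge1$, the following hold.*

1. *$F$ is $C_F$-smooth and $F(0)-\inf F\le C_FK$.*
2. *$\|\nabla_xF\|\le C_F\sqrt K$ and $\|\nabla_zF\|\le C_F$.*
3. *If $\|\nabla F\|\le\tau$, then $t_K>1$.*

*Proof.* We always have $\|h\|\le8.1$. The derivative of $\langle\chi,h\rangle$ in $t_k$ is at most $12\Psi_1$ in absolute value, and it vanishes unless $t_k\in(1/2,3/4)$. All other contributions to $\partial_{t_k}H$ are nonnegative and bounded. Thus $\|\nabla_tH\|\le C\sqrt K$, and we take $R=C\sqrt K+1$.

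Since $\Psi'(s)\le2\Psi_1|s|$,
$$\|\nabla_hH-\chi\|\le2\gamma_1\Psi_1\|h\|\le0.05. \tag{3}$$
These estimates give claim 2. The gap bound follows from $|H|\le CK$.

The Hessians of the two sums in $H$ have a bounded number of bounded entries in each row. The map $\chi$ has bounded first and second derivatives between Euclidean spaces. Hence $\nabla^2H$ is bounded. Composition with $\rho_R$ and $\rho_4$ adds terms of order $\|\nabla_tH\|/R+\|\nabla_hH\|=O(1)$. This proves claim 1.

For claim 3, suppose $\|\nabla F\|\le\tau$. If $\|x\|\ge R$ or $\|z\|\ge4$, the corresponding Huber gradient exceeds the contribution of $H$ by at least $1$. So neither occurs, and
$$|t_k-\partial_{t_k}H|\le\tau\ \text{ for all }k,\qquad\|z-U\nabla_hH\|\le\tau. \tag{4}$$

If $t_k<-\tau$, then $\partial_{t_k}H\ge0$, contradicting (4). If $t_k\in[\tau,1]$, then $\partial_{t_k}H\ge\gamma_2/5-12\Psi_1=3$, again contradicting (4). Each $t_k$ is therefore *low*, meaning in $[-\tau,\tau)$, or *high*, meaning above $1$. A low $t_k$ followed by a high $t_{k+1}$ would give $\partial_{t_k}H\ge\gamma_2/5$. So the high coordinates form an initial segment.

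Suppose $t_K$ is low, and let $k$ be the first low index. Then $\chi=e_k$. By (2)–(4), $\|z-u_k\|\le0.1$, so $h_k\ge3/4$. It follows that $\partial_{t_k}H\ge\gamma_1/5=3\tau$, which contradicts (4). ∎

The sample objective is
$$f(x,z;\xi)=F(x,z)-\sum_{k=1}^K\chi_k(t)\langle\zeta_k,\bar z\rangle. \tag{5}$$
Given the activations of $\xi$, the vectors $\zeta_k$ are independent $\mathcal N(0,\Gamma_\xi)$. We specify $\Gamma_\xi$ next, and write $\bar\Gamma=\mathbb E\Gamma_\xi$.

#### 2) Realizing the objective by a network

Put $g=\delta/\tau$. For a small absolute constant $c_1\le1$, chosen below, set
$$K=\Big\lfloor\frac{M\Delta_0}{C_F^2g^2}\Big\rfloor,\qquad\nu^2=\frac{c_1\sigma^2}{g^2},\qquad\theta=\nu^{-2}.$$
With suitable constants, the hypotheses of the theorem give
$$1\le K\le\nu^2\lambda_{\max}\le\kappa\le m. \tag{6}$$

Choose coordinates in which each $\Sigma_l$ is diagonal. We take $x$ and $z$ to be entries of the rescaled weights $\widetilde W=M(W-W_0)/(C_Fg)$.

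- The clock is the first $\lfloor m_l/2\rfloor$ entries of one column with eigenvalue $\lambda_{\max}$.
- The workspace has a block $z_l$ in each layer. It consists of the last $\lceil m_l/2\rceil$ rows of the columns with $\lambda_{l,i}\ge\theta$.

The loss is $\ell=(C_Fg^2/M)f$. Gradients scale by $g$, so Lemma C.1 gives (A1) and shows that every $\delta$-stationary point has $t_K>1$.

Let $b=2q+4$. The activations do not depend on the weights and equal
$$A_l=\tfrac12\big[\Sigma_l^{1/2},\ B_l\big],$$
where $B_l$ has $b$ independent $\mathcal N(0,\Pi_l\Sigma_l/b)$ columns. They satisfy (A2) because $(1+\sqrt3)/4<1$. In products with $z_l$, we keep only the rows of $B_l$ indexed by workspace columns; its other rows are zero.

We use two kinds of noise.

**Type I.** The entries of $\zeta_k$ are independent. In column $i$ of layer $l$ they have standard deviation $\nu\lambda_{l,i}/\sqrt{D_\infty}$. Then $\Gamma_\xi=\bar\Gamma$ and
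$$(\operatorname{tr}\bar\Gamma^{1/2})^2\ge\nu^2D_\infty/4. \tag{7}$$

**Type II.** Let $D'=\sum_lm_ls_l^2$ and $\alpha_l=\nu s_l/\sqrt{bD'}$. Block $l$ of $\zeta_k$ is $\alpha_lN_{k,l}B_l^\top$, where the $N_{k,l}$ are independent standard Gaussian matrices of size $\lceil m_l/2\rceil\times b$. Then $\bar\Gamma$ is diagonal with entries $\alpha_l^2\lambda_{l,i}$, and
$$(\operatorname{tr}\bar\Gamma^{1/2})^2\ge\frac{\nu^2D'}{4b}\ge\frac{\nu^2D'}{24q}. \tag{8}$$

In both cases $\|\bar\Gamma\|_{\rm op}\le\nu^2\lambda_{\max}/m\le1$. Every eigenvalue of $\bar\Gamma$ has multiplicity at least $m/2$.

We now define $\phi$ and check (A3), working in rescaled units. Write $\bar z=\varrho(z)z$, where $0<\varrho\le1$ and $\|z\|\,\|\nabla\varrho\|\le1$. The noise in (5) is $\sum_k\mu_k\langle\zeta_k,z\rangle$ with $\mu=\varrho\chi$.

The map $\phi$ recovers $x$ and $z$ from the output blocks $\frac12\widetilde W_l\Sigma_l^{1/2}$ and computes $F$ and $\mu$ from them. For Type I, it computes $\langle\zeta_k,z\rangle$ from these blocks too. For Type II, it uses the second output blocks:
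$$\langle\zeta_k,z\rangle=\sum_l\alpha_l\langle N_{k,l},z_lB_l\rangle .$$

A gradient $G$ routed through the first blocks contributes $2G_l\Sigma_l^{-1/2}$ to $Y_l$. The squared norm of this contribution, summed over layers, is at most $4(\|G_x\|^2/\lambda_{\max}+\|G_z\|^2/\theta)$. There are three contributions to $Y$.

1. **Differentiating $F$.** By Lemma C.1 and (6), the squared norm is at most $C(K/\lambda_{\max}+1/\theta)\le C\nu^2$.
2. **Differentiating $\mu$.** The gradient is $\sum_k\langle\zeta_k,z\rangle\nabla\mu_k$. Its coefficients are centered and uncorrelated, with variance at most $\|z\|^2$. Moreover $\|z\|^2\sum_k\|\nabla_x\mu_k\|^2\le CK$ and $\|z\|^2\sum_k\|\nabla_z\mu_k\|^2\le4$. The mean squared contribution is again at most $C\nu^2$.
3. **Differentiating the linear forms.** Here $\|\mu\|\le2$. For Type I, the mean squared contribution is at most $C\nu^2\sum_lm_la_l/D_\infty=C\nu^2$. For Type II, it is at most $C\sum_lm_lb\alpha_l^2=C\nu^2$.

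Each entry of $Y_l$ is a polynomial of degree at most two in independent Gaussians. By (G2) and Minkowski's inequality, $\|Y_l\|_{L^4}^2\le9\,\mathbb E\|Y_l\|^2$. In the original units,
$$\sum_l\|Y_l\|_{L^4}^2\le Cg^2\nu^2=Cc_1\sigma^2 .$$
This $C$ does not depend on $c_1$, so a small $c_1$ gives (A3). Finally, $M_\xi\le CM(1+\sum_k\|\zeta_k\|)$. Hence (A4) holds with one value of $\bar M$ for all admissible $U$ and $V$.

#### 3) The cost of one hidden vector

Define
$$\Lambda=\frac{\bar\Gamma^{1/2}}{\operatorname{tr}\bar\Gamma^{1/2}},\qquad N_0=\frac{(\operatorname{tr}\bar\Gamma^{1/2})^2}{41000}.$$
Then $\operatorname{tr}\Lambda=1$ and $\|\Lambda\|_{\rm op}\le2/m$.

**Lemma C.2.** *Let $u\sim\mathcal N(0,\Lambda)$. An algorithm makes at most $N_0$ measurements $\langle u+\zeta(\xi),w\rangle$ and sees the activations of the batches it uses. It is unrestricted for Type I noise and $q$-predictable for Type II noise. Along the way it names at most $N$ guesses of norm at most $8$.*

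*The probability that some guess has inner product above $1/2$ with $u$ is at most $0.05+Ne^{-m/4096}$.*

*Proof.* Let the columns of $X_\xi$ be a basis for the span of the vectors measured on batch $\xi$. The choices of the algorithm are functions of earlier observations, so they add no factor depending on $u$ to the likelihood. The posterior of $u$ is therefore Gaussian, with covariance $(\Lambda^{-1}+\mathcal I)^{-1}$, where
$$\mathcal I=\sum_\xi X_\xi(X_\xi^\top\Gamma_\xi X_\xi)^{-1}X_\xi^\top .$$
We claim that, at the end of the run,
$$\mathbb E\operatorname{tr}(\bar\Gamma\mathcal I)\le2N_0. \tag{9}$$

For Type I, the trace equals $\sum_\xi\operatorname{rank}X_\xi\le N_0$.

For Type II, $X_\xi$ has at most $q+1$ columns and is fixed before the matrices $B_l$ are drawn. Splitting by workspace rows gives $X_\xi^\top\Gamma_\xi X_\xi=\sum_iS_i$, where each $S_i$ is Wishart with $b$ degrees of freedom. Let $\bar S_i=\mathbb ES_i$ and $\bar S=\sum_i\bar S_i=X_\xi^\top\bar\Gamma X_\xi$. By (G3), $\sum_iS_i$ is almost surely invertible and $\mathbb ES_i^+\preceq2\bar S_i^+$.

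For a vector $w$, put $w_i=\bar S_i\bar S^{-1}w$. These vectors sum to $w$, and $w_i$ lies in the range of $S_i$. Hence
$$w^\top\Big(\sum_iS_i\Big)^{-1}w=\max_y\sum_i\big(2\langle w_i,y\rangle-y^\top S_iy\big)\le\sum_iw_i^\top S_i^+w_i .$$
Taking expectations gives $\mathbb E(\sum_iS_i)^{-1}\preceq2\bar S^{-1}$. This step does not require the $S_i$ to be independent. Each round therefore adds at most $2\operatorname{rank}X_\xi$ in conditional expectation, which proves (9).

Let $\hat u$ be the posterior mean. Since $(\Lambda^{-1}+\mathcal I)^{-1}\succeq\Lambda-\Lambda\mathcal I\Lambda$, its final value satisfies
$$\mathbb E\|\hat u\|^2=\mathbb E\operatorname{tr}\big(\Lambda-(\Lambda^{-1}+\mathcal I)^{-1}\big)\le\mathbb E\operatorname{tr}(\Lambda^2\mathcal I)\le\frac2{41000}.$$
The posterior mean is a martingale. By Doob's inequality, its norm stays below $1/32$ with probability at least $0.95$. On that event, $\langle\hat u,w\rangle\le1/4$ for every guess $w$.

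Given the history, $\langle u-\hat u,w\rangle$ is centered Gaussian with variance at most $128/m$. It exceeds $1/4$ with probability at most $e^{-m/4096}$. A union bound finishes the proof. ∎

#### 4) Adding the costs

Draw $V$ uniformly and draw $u_1,\dots,u_K$ independently from $\mathcal N(0,\Lambda)$. For a fixed unit vector $w$, we have $Uw\sim\mathcal N(0,\Lambda)$. Bernstein's inequality gives $|\|Uw\|^2-1|\le0.005$ except with probability $2e^{-cm}$. A $1/4$-net of size $9^K$ then shows that (2) holds with probability at least $0.95$.

Consider an algorithm with budget $N\le KN_0/2$. By (6), $N\le C\kappa^2d^2$. The width hypothesis therefore makes $(N+1)Ke^{-cm/K}$ as small as needed below.

Suppose a query satisfies
$$t_j\le\tau/2\quad\text{and}\quad h_j\le1/2\qquad\text{for all }j\ge k. \tag{10}$$
Then $\chi$ depends only on $t_1,\dots,t_{k-1}$ and vanishes beyond coordinate $k$. The terms with index at least $k$ in the two sums of $H$ vanish, as does $\Psi(t_k/\tau)$. Thus (5) reduces to an expression $f^{(k)}$ that involves only the query, the vectors $u_j,v_j,\zeta_j$ with $j<k$, and the measurement $\langle u_k+\zeta_k,\bar z\rangle$.

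We compare the real run with an *ideal run*, which has a counter starting at $k=1$. For an unrestricted algorithm, treat each pass as a round. At the start of a round, increase $k$ by one if some query of the round has $h_k>1/2$. Then answer all its queries using $f^{(k)}$. Abort if the counter exceeds $K$.

**The two runs agree.** In the ideal run, queries chosen while the counter equals $k$ are independent of $u_j$ for $j>k$. Given $v_1,\dots,v_{k-1}$, they are also independent of $v_j$ for $j\ge k$. Each such $v_j$ is uniform on the unit sphere of a subspace of dimension at least $m/4$.

We have $\|\bar z\|\le8$ and $\|\rho_R(x)\|\le C\sqrt K$. Gaussian and spherical tail bounds show that, with probability at least $0.95$, every query satisfies $h_j\le1/2$ for $j>k$ and $t_j\le\tau/2$ for $j\ge k$. We include the final output in this union bound.

On this event, (10) holds whenever an answer is given. If the ideal run does not abort, it coincides with the real run, and the output has $t_K\le\tau/2$. Under (2), Lemma C.1 shows that this output is not $\delta$-stationary.

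**The ideal run rarely aborts.** Stage $k$ consists of the rounds answered using $f^{(k)}$. Call it *short* if the counter leaves $k$ after at most $N_0$ passes in that stage.

When the stage begins, $u_k$ and the noises $\zeta_k$ have not been used. Continue the run hypothetically with the counter frozen at $k$, stopping before the stage would exceed $N_0$ passes. The other hidden variables are independent side information, so this is an algorithm of the kind in Lemma C.2. Its guesses are the vectors $\bar z$ of its queries, including those of the first unanswered round. The stage is short only if one of these guesses succeeds. This has probability at most $0.1$.

Aborting within $KN_0/2$ passes requires at least $K/2$ short stages. By Markov's inequality, this has probability at most $0.2$.

**Conclusion.** The probability that (2) holds and the algorithm succeeds is at most $0.25$. An algorithm that succeeded with probability $1/2$ on every admissible instance would make it at least $0.475$. Hence more than $KN_0/2$ passes are necessary.

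Since $K\nu^2\ge cM\Delta_0\sigma^2/\delta^4$, inequality (7) proves the bound on $N^\star$. Predictable algorithms are subject to both (7) and (8), and
$$\max\{D_\infty,D'/q\}\ge D_q/2 .$$
This proves the bound on $N_q$. ∎

### D. Sample-Smooth Instances

Keep the construction of Appendix C, but replace (5) by
$$f(z;\xi)=Q_4(z)-\langle u_1+\zeta_1,z\rangle .$$
After rescaling, every sample loss is convex and $M$-smooth. Under (2), the unscaled gap is $\|u_1\|^2/2\le1$. Only the first and third contributions to $Y$ remain, so (A3) follows as before.

A $\delta$-stationary point gives a vector $w=\nabla Q_4(z)$ with $\|w\|\le4$ and $\|w-u_1\|\le\tau$. Hence $\langle u_1,w\rangle>1/2$, and Lemma C.2 shows that more than $N_0$ passes are needed. By (7) and (8), the lower bounds are $c\sigma^2D_\infty/\delta^2$ for unrestricted algorithms and $c\sigma^2D_q/\delta^2$ for $q$-predictable ones. These are the bounds of Theorem V.4 when $M\Delta_0\asymp\delta^2$. ∎
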